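# Tight Bounds on Contracting Rigid and Quota Denial Constraints in Approval-Based Committee Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

Yona and Kimelfeld compute approval-based committees under database dependencies with a Mixed Integer Program (MIP). They shrink the program by contracting the inequalities of a denial constraint (DC) along hypercliques. We ask how far this optimization can be improved without adding variables. We consider constant-free DCs, single-attribute keys, and relations with at most $N$ tuples.

For two classes of DCs, we determine the worst-case number of inequalities up to a constant factor, both for optimal hyperclique contraction and for arbitrary linear inequalities over the candidate variables. *Rigid* DCs include the self-join-free DCs whose comparisons are disequalities. *Quota* DCs include all DCs in the experiments of Yona and Kimelfeld. Each bound is a power of $N$ whose exponent is given by an explicit linear program. Hyperclique contraction can lose a factor of $N$, while a greedy procedure attains the optimal exponent. The lower bounds are unconditional. For the PAV and Chamberlin–Courant rules and a fixed committee size, they hold even if the valid inequalities are tailored to one profile of $O(\log N)$ voters. The main tool is an entropy inequality, which also gives the worst-case size of radius-one join covers for relations of any arity.

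## 1 Introduction

An Approval-Based Committee (ABC) election selects $k$ candidates from ballots that list the candidates acceptable to each voter. Yona and Kimelfeld [11] add to this model a database about the candidates, together with dependencies that the committee must satisfy. Their MIP has a binary variable for each candidate, and it enforces a DC with one inequality, or *row*, for each conflicting set of candidates. Such sets can far outnumber the database tuples. They therefore replace all rows of a hyperclique in the conflict hypergraph by a single row, and report a speedup of an order of magnitude on two of their three datasets. Their work leaves open how many rows remain, and whether a different contraction would leave fewer.

Minimizing the number of rows without adding variables is a classical problem in integer programming. Jeroslow [7] studied it for subsets of the hypercube, and Chvátal and Hammer [5] for pairwise conflicts. Kaibel and Weltge [8] introduced *hiding sets* as a general lower-bound method. In our setting the conflicts are the answers to a fixed query, so we seek a bound in terms of that query and the database size. Atserias, Grohe and Marx [2] gave such a bound for the number of answers, and Gottlob et al. [6] extended it to keys. Abo Khamis, Ngo and Suciu [1] gave a polymatroid upper bound for covering the answers by projections, and showed that it is not tight in general.

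The closest work on the combinatorial side is that of Li, Mani Jayaraman and Rudra [9]. They ask how many answers of a join are needed so that every answer is within a given Hamming distance of a chosen one. Using error-correcting codes and the bound of [1], they obtain tight results for relations of arity at most two. For general arity, they leave a polynomial gap.

In this work, we show that contraction is governed by the covering problem for distance one, and we solve that problem for every arity. This gives an upper bound on the number of rows for every constant-free DC. For rigid DCs, we prove that no choice of rows over the candidate variables improves on it by more than a constant factor in the worst case. Quota DCs have symmetries that allow further savings, and we determine their exponent separately. For both classes, we also find the exact exponent of hyperclique contraction. Finally, we show that under PAV and Chamberlin–Courant, generating valid rows on demand does not avoid the lower bounds.

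Several ingredients come from the work above: hiding sets [7, 8], the entropy of a maximal family of answers [1], codes as hard instances [9], and the treatment of keys by closure [6]. The main new ingredient is an inequality for submodular functions (Lemma A.1). It implies that products of single-parity-check codes are extremal for every query hypergraph. All proofs are in the Appendix.

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$, and $a(S)=\sum_{i\in S}a_i$ for a vector $a$. Logarithms are binary. A set of $q$-tuples is *separated* if every two distinct members differ in at least two positions.

*Approval-Based Committee voting.* An election has candidates $C$, voters $V$ with ballots $A(v)\subseteq C$, and a committee size $k$. A Thiele rule gives a $k$-subset $B\subseteq C$ the score $\sum_{v\in V}w(|B\cap A(v)|)$. Proportional Approval Voting (PAV) has $w(x)=\sum_{j=1}^x1/j$, and Chamberlin–Courant (CC) has $w(x)=\min(x,1)$.

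*Relational databases.* A schema may declare *key attributes*. Distinct tuples of a relation must differ on each of its key attributes. A database has *size at most $N$* if each relation has at most $N$ tuples, where $N\ge2$. We consider DCs of the form

$$\delta:\quad\forall\vec x\,\big[\neg\big(\varphi(\vec x)\wedge\psi(\vec x)\wedge\mathrm{Com}(c_1)\wedge\dots\wedge\mathrm{Com}(c_q)\big)\big].$$

Here $\varphi$ is a conjunction of relational atoms over the schema, $\psi$ is a conjunction of comparisons, and $\mathrm{Com}$ stands for the committee. Throughout, $c_1,\dots,c_q$ are distinct variables, $q\ge2$, there are no constants, and every variable occurs in $\varphi$.

A *violation* is an assignment that satisfies $\varphi\wedge\psi$ in the database and maps each $c_i$ into $C$. Its values on $c_1,\dots,c_q$ form a *conflict tuple*, and the set of these values is a *conflict set*. A $k$-subset of $C$ is *legal* if it contains no conflict set.

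The *closure* $\mathrm{cl}(v)$ of a variable $v$ is the smallest set that contains $v$ and has the following property: if it contains a variable in a key position of an atom, then it contains all variables of that atom. For an atom $\alpha$, let $\mathrm{cl}(\alpha)$ be the union of the closures of its variables. In a satisfying assignment, the tuple to which $\alpha$ is mapped determines the values of all variables in $\mathrm{cl}(\alpha)$.

## 3 Encoding DCs over the Candidate Variables

The MIP of [11] represents a committee by variables $z_c\in\{0,1\}$ with $\sum_cz_c=k$. A *row* is an inequality $\sum_ca_cz_c\le b$ with arbitrary real coefficients. It is *valid* if every legal committee satisfies it. An *encoding* is a set of valid rows such that every illegal $k$-subset violates at least one of them.

A *clique row* has the form $\sum_{c\in U}z_c\le r-1$, where $|U|\ge r$ and every $r$-subset of $U$ is a conflict set. All rows that [11] generates for a DC, with or without contraction, are clique rows.

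Fix $\delta$ and $k\ge q$. Let $\mathrm{rows}_\delta(N)$ be the size of a smallest encoding, maximized over all candidate sets and all databases of size at most $N$. Define $\mathrm{cliq}_\delta(N)$ in the same way, allowing only clique rows. Thus $\mathrm{cliq}_\delta$ describes hyperclique contraction with an optimal choice of hypercliques. We study two classes of DCs.

*Rigid DCs.* An *endomorphism* of $\varphi$ is a map from its variables to its variables that sends atoms of $\varphi$ to atoms of $\varphi$. We call $\delta$ *rigid* if:

1. every comparison is $x\ne y$ for distinct variables $x$ and $y$;
2. no two distinct atoms over the same relation have the same variable in the same key position; and
3. every endomorphism that maps $\{c_1,\dots,c_q\}$ into itself permutes that set.

Conditions 2 and 3 hold whenever $\varphi$ is self-join-free. For a DC without comparisons, they can always be achieved by chasing with the keys and taking the core [4], with the $\mathrm{Com}$ atoms included. The resulting DC is equivalent on databases that satisfy the keys. It is rigid unless only one committee variable remains, in which case one row suffices.

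**Example 3.1.** Let $\varphi$ be $\mathsf{Advises}(c_1,c_2)\wedge\mathsf{Coauthor}(c_2,c_3)\wedge\mathsf{Colleague}(c_3,c_1)$. The resulting DC is rigid. It forbids three committee members to form a triangle of these relationships.

*Quota DCs.* Let $\theta(c,\vec y)$ be a self-join-free conjunction of relational atoms. The corresponding *quota DC* is

$$\forall c_1,\dots,c_q,\vec y\ \Big[\neg\Big(\bigwedge_{i\in[q]}\big(\mathrm{Com}(c_i)\wedge\theta(c_i,\vec y)\big)\wedge\bigwedge_{i<j}c_i\ne c_j\Big)\Big].$$

Let $X$ be the set of variables of $\vec y$ that share an atom with $c$. We assume that $X\neq\emptyset$, since otherwise one clique row suffices. We also assume that no variable of $\vec y$ occupies a key position of an atom containing $c$, since otherwise there are no violations.

**Example 3.2.** For $q=3$ and $\theta=\mathsf{Genre}(c,g)\wedge\mathsf{Actor}(c,a)$, the quota DC forbids three movies that share both a genre and an actor. The DC of [11, Theorem 4.2] and all DCs in the experiments of [11] are quota DCs.

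## 4 Complexity Study

In the next two theorems, hidden constants depend only on the DC. For an atom $\alpha$ of $\varphi$, let $e_\alpha=\{i\in[q]:c_i\in\mathrm{cl}(\alpha)\}$. The *fractional edge cover number* $\rho$ is the least total weight $\sum_\alpha u_\alpha$ of a vector $u\ge0$ with $\sum_{\alpha:\,i\in e_\alpha}u_\alpha\ge1$ for all $i$. We define $\lambda$ as the least total weight of a vector $u\ge0$ with

$$\sum_\alpha u_\alpha\min\big(|e_\alpha\cap S|,\,|S|-1\big)\ \ge\ |S|-1\qquad\text{for all }S\subseteq[q],\ |S|\ge2.\tag{1}$$

**Theorem 4.1.** *Every DC $\delta$ as in Section 2 satisfies $\mathrm{rows}_\delta(N)\le qN^\lambda$. If $\delta$ is rigid, then*

$$\mathrm{rows}_\delta(N)=\Theta(N^\lambda)\qquad\text{and}\qquad\mathrm{cliq}_\delta(N)=\Theta(N^\rho).$$

*Moreover, $\rho-1\le\lambda\le\rho$.*

For rigid DCs, the worst-case row count of hyperclique contraction can therefore be improved by a factor of order $N^{\rho-\lambda}$, and by no more. The following examples have no keys.

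| $\varphi$ | $\rho$ | $\lambda$ |
|---|---|---|
| $R_1(c_1,c_2)\wedge R_2(c_3,c_4)$ | $2$ | $2$ |
| Example 3.1 | $3/2$ | $1$ |
| $R_1(c_1,c_2)\wedge R_2(c_2,c_3)\wedge R_3(c_3,c_4)\wedge R_4(c_4,c_1)$ | $2$ | $3/2$ |
| $R_1(c_1,x)\wedge\dots\wedge R_q(c_q,x)$ | $q$ | $q-1$ |

The upper bound follows from an entropy inequality for separated sets. For the lower bound, we turn a dual solution of (1) into a database whose conflict tuples contain a product of parity-check codes, one for each $S$.

The same argument closes the gap of [9] for radius one. A *radius-one cover* of a natural join is a subset of its output such that every output tuple differs from some member in at most one attribute.

**Corollary 4.2.** *Fix a natural join query with $q\ge2$ attributes and relations of any arity. Define $\lambda$ by (1), where the $e_\alpha$ are the attribute sets of the relations. Over relations with at most $N$ tuples, the worst-case size of a smallest radius-one cover is $\Theta(N^\lambda)$.*

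We turn to quota DCs. For an atom $\alpha$ of $\theta$, let $X_\alpha=\mathrm{cl}(\alpha)\cap X$, with closures taken in $\theta$. For $s\ge1$, let $\tau_s$ be the maximum of $a(X)$ over all $a\in\mathbb R_{\ge0}^X$ such that

$$\begin{aligned}a(X_\alpha)&\le1&&\text{for every atom }\alpha,\\ a(X)+(s-1)\,a(X_\alpha)&\le s&&\text{for every atom }\alpha\text{ containing }c.\end{aligned}\tag{2}$$

**Theorem 4.3.** *Every quota DC $\delta$ satisfies*

$$\mathrm{rows}_\delta(N)=\Theta(N^{\tau_{q-1}})\qquad\text{and}\qquad\mathrm{cliq}_\delta(N)=\Theta(N^{\tau_q}).$$

For illustration, let $\theta=R_1(c,x_1)\wedge\dots\wedge R_r(c,x_r)$, without keys. Summing the second line of (2) over the atoms gives an upper bound that a uniform vector attains, and so

$$\tau_s=\frac{rs}{r+s-1}.$$

For $r=1$ both exponents are $1$. Hence, hyperclique contraction is asymptotically optimal in the worst case for the Glasgow and Movies DCs of [11]. For every $r\ge2$ it loses a polynomial factor. In Example 3.2, it needs $\Theta(N^{3/2})$ rows, while the optimum is $\Theta(N^{4/3})$. If $c$ is a key of every $R_j$, both exponents return to $1$. Keys thus affect the size of the program, in addition to their effect on tractability found in [11].

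One might hope to avoid these bounds by using the ballots. For instance, one can solve the MIP, add valid rows if the optimal committee is illegal, and repeat. Call a set of valid rows *sufficient* for an election if the best score of a $k$-subset that satisfies them equals the best score of a legal committee. The loop stops only when its rows are sufficient.

**Theorem 4.4.** *Let $\delta$ be rigid and $\sigma=\lambda$, or let $\delta$ be a quota DC and $\sigma=\tau_{q-1}$. Fix $k\ge q$ and one of the rules PAV and CC. For all large $N$, there is an instance with a database of size at most $N$, with $O(N)$ candidates and $O(\log N)$ voters, in which a legal committee exists and every sufficient set has $\Omega(N^\sigma)$ rows.*

In the proof, the voters test the parity checks, so that the top-scoring committees are exactly those given by codewords.

## 5 Mixed Integer Programming Implementation

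We now describe encodings that attain the upper bounds. Each is built by a greedy scan of the violations, without solving (1) or (2).

### 5.1 Star Rows

Let $t$ be a conflict tuple and $i\in[q]$. Let $K=\{t_j:j\ne i\}$. Let $L$ be the set of candidates that yield a conflict tuple when placed in position $i$ of $t$. The *star row* of $(t,i)$ is

$$\sum_{c\in L}z_c\ \le\ |L|\sum_{c\in K}(1-z_c).$$

A committee violates this row exactly when it contains $K$ and meets $L$. So the row is valid, and it rules out every conflict tuple that agrees with $t$ outside position $i$.

### 5.2 Selecting the Rows

*General DCs.* Choose an inclusion-maximal separated set $M$ of conflict tuples, and add the $q$ star rows of each member. By maximality, every conflict tuple differs from some member in at most one position. These $q|M|$ rows therefore form an encoding.

*Quota DCs.* Let $s\in\{q-1,q\}$. Two violations are *$s$-far* if they differ on $X$ and their conflict tuples differ in at least $q-s+1$ positions. Choose an inclusion-maximal set $M$ of pairwise $s$-far violations. For each $\mu\in M$, add the clique row

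$$\sum_{c\in U_\mu}z_c\le q-1,\qquad U_\mu=\{c\in C:\theta(c,\mu(\vec y))\text{ holds}\}.$$

If $s=q-1$, also add the $q$ star rows of the conflict tuple of $\mu$.

To see that this is an encoding, take a violation $\nu$ and a member $\mu\in M$ from which it is not $s$-far. If they agree on $X$, or have the same conflict tuple, then the conflict set of $\nu$ lies in $U_\mu$. Otherwise, $s=q-1$ and their conflict tuples differ in one position, so a star row applies.

## 6 Concluding Remarks

We determined the worst-case number of rows needed to enforce rigid and quota DCs over the candidate variables, and the loss incurred by using only hypercliques. Auxiliary variables can bypass the lower bounds. For example, the DC with $\varphi=R_1(c_1)\wedge\dots\wedge R_q(c_q)$ needs $\Theta(N^{q-1})$ rows, but $O(N)$ rows suffice with an indicator variable for each $R_i$. Capelli et al. [3] use tree decompositions to change variables systematically in linear programs defined by queries.

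Our bounds concern the number of rows. Star rows have large coefficients and may weaken the linear relaxation, so their effect on solving time requires an empirical study. It also remains open to determine the exponent for DCs that combine arbitrary self-joins with comparisons, and to extend Corollary 4.2 to larger radii.

## A Proof of Theorem 4.1 and Corollary 4.2

We prove the theorem through five lemmas. The first two bound the size of a separated set, and the others give the lower bounds.

For nonnegative weights $u_e$ on the nonempty subsets $e$ of a finite set $Q$, write $d(S)=\sum_{e\supseteq S}u_e$. Any weight placed on the empty set is discarded. The next proof combines standard uncrossing with splitting at a tight set. The latter is familiar from proofs of Hall's theorem and of the GM-MDS theorem [10], whose hypothesis has the same shape as (3).

**Lemma A.1.** *Let $Q\ne\emptyset$, and let $h:2^Q\to\mathbb R$ be submodular with $h(\emptyset)=0$. Suppose that $T\in\mathbb R$ and $b\in\mathbb R^Q_{\ge0}$ satisfy*

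$$d(S)+b(S)\le T\quad\text{for all nonempty }S\subseteq Q,\text{ with equality if }|S|=1.\tag{3}$$

*Then*

$$\sum_eu_eh(e)\ \ge\ T\,h(Q)-\sum_{i\in Q}b_i\big(h(Q)-h(Q\setminus\{i\})\big).\tag{4}$$

*Proof.* We use induction on $|Q|$. If $Q=\{1\}$, then $u_Q=T-b_1$ and (4) is an equality. If $Q=\{1,2\}$, put $\eta=T-u_Q-b_1-b_2\ge0$. Then $u_{\{1\}}=b_2+\eta$ and $u_{\{2\}}=b_1+\eta$. The left side of (4) exceeds the right side by $\eta\,(h(\{1\})+h(\{2\})-h(Q))\ge0$.

Now let $|Q|\ge3$. For fixed $T$ and $b$, the weights that satisfy (3) form a compact set. We may therefore assume that $u$ minimizes the left side of (4) and, subject to that, maximizes $\sum_eu_e|e|^2$. Call $S$ *tight* if $d(S)+b(S)=T$.

*Step 1: some $S$ with $1<|S|<|Q|$ is tight.* Suppose not. Let $e$ and $f$ be incomparable sets of positive weight. Decrease $u_e$ and $u_f$ by a small $\varepsilon>0$, and increase $u_{e\cup f}$ and $u_{e\cap f}$ by $\varepsilon$. By submodularity, the left side of (4) does not increase, while $\sum_eu_e|e|^2$ strictly increases. The change preserves $d$ on singletons, and it alters $d(Q)$ only if $e\cup f=Q$. All other constraints in (3) have slack. By the choice of $u$, it follows that $e\cup f=Q$ and that $Q$ is tight.

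Let $\|u\|$ be the total weight. For distinct $i$ and $j$, the pair $\{i,j\}$ is not tight, so

$$\|u\|\ge d(\{i\})+d(\{j\})-d(\{i,j\})>(T-b_i)+(T-b_j)-(T-b_i-b_j)=T.$$

Since $T\ge0$, some set has positive weight. Let $e$ be an inclusion-minimal such set. If all sets of positive weight contain $e$, then $\|u\|=d(e)\le T$, a contradiction. Otherwise $e\ne Q$. By the previous paragraph, $Q$ is tight and every set of positive weight contains $e$ or $Q\setminus e$. Hence

$$\|u\|=d(e)+d(Q\setminus e)-d(Q)\le\big(T-b(e)\big)+\big(T-b(Q\setminus e)\big)-\big(T-b(Q)\big)=T,$$

which is again a contradiction.

*Step 2: splitting at $S$.* Let $S$ be as in Step 1, and put $\bar S=Q\setminus S$. Define the submodular function $h'(Z)=h(Z\cup\bar S)-h(\bar S)$ for $Z\subseteq S$. Submodularity of $h$ gives $h(e)\ge h(e\cap\bar S)+h'(e\cap S)$. So the left side of (4) is at least $\Sigma_1+\Sigma_2$, where

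$$\Sigma_1=\sum_{e\supseteq S}u_eh(e)+\sum_{e\not\supseteq S}u_eh(e\cap\bar S),\qquad\Sigma_2=\sum_{e\not\supseteq S}u_eh'(e\cap S).$$

Every argument of $h$ in $\Sigma_1$ contains $S$ or is disjoint from it. Regard $S$ as one element $*$, with $b_*=b(S)$. For $Z\subseteq\bar S$, the new values of $d$ on $Z$ (if nonempty) and on $Z\cup\{*\}$ are the old values $d(Z)$ and $d(Z\cup S)$. Thus (3) holds with the same $T$, and equality holds at $*$ because $S$ is tight. By induction,

$$\Sigma_1\ge T\,h(Q)-\sum_{i\in\bar S}b_i\big(h(Q)-h(Q\setminus\{i\})\big)-b(S)\,h'(S).$$

In $\Sigma_2$ the ground set is $S$, and the new value of $d$ on a nonempty $Z\subseteq S$ is $d(Z)-d(S)$. Thus (3) holds with $T-d(S)=b(S)$ in place of $T$. By induction,

$$\Sigma_2\ge b(S)\,h'(S)-\sum_{i\in S}b_i\big(h(Q)-h(Q\setminus\{i\})\big).$$

Adding the two bounds gives (4). ∎

**Lemma A.2.** *Let $M$ be a finite separated set of $q$-tuples whose projection on each $e_\alpha$ has at most $N$ elements. Then $|M|\le N^\lambda$.*

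*Proof.* Assume that $M\ne\emptyset$. Let $h(Z)$ be the entropy of the projection on $Z\subseteq[q]$ of a uniformly random member of $M$. Then $h$ is monotone and submodular, and $h(e_\alpha)\le\log N$. Since $M$ is separated, $h([q]\setminus\{i\})=h([q])=\log|M|$ for all $i$.

Take an optimal solution of (1), viewed as weights on the sets $e_\alpha$. Put $b_i=\max(0,1-d(\{i\}))$ and $P=\{i:b_i>0\}$. For every nonempty $Z\subseteq P$,

$$\sum_\alpha u_\alpha\min(|e_\alpha\cap Z|,|Z|-1)=\sum_{i\in Z}d(\{i\})-d(Z)=|Z|-b(Z)-d(Z).$$

The left side is at least $|Z|-1$, by (1) if $|Z|\ge2$ and trivially if $|Z|=1$. Hence

$$d(Z)+b(Z)\le1\qquad\text{for all nonempty }Z\subseteq P.\tag{5}$$

For each $i$ with $d(\{i\})>1$, move weight from sets $e\ni i$ to the sets $e\setminus\{i\}$ until $d(\{i\})=1$. This does not increase $\sum_eu_eh(e)$, and it preserves $d(Z)$ for nonempty $Z$ with $i\notin Z$. Afterwards, (5) still holds and $d(\{i\})+b_i=1$ for all $i$.

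We check (3) with $T=1$. If $S$ misses $P$, then $d(S)+b(S)=d(S)\le1$. Otherwise, $d(S)+b(S)\le d(S\cap P)+b(S\cap P)\le1$. Lemma A.1 now gives

$$\log|M|=h([q])\le\sum_eu_eh(e)\le\lambda\log N.\qquad∎$$

**Lemma A.3.** *For every real $n\ge0$, there is a separated linear subspace $W$ of a product of $q$ finite vector spaces over $\mathbb F_2$, such that $\dim W\ge\lambda n-q2^q$ and the projection of $W$ on each $e_\alpha$ has dimension at most $n$. If $W$ need not be separated, dimension at least $\rho n-q$ can be achieved.*

*Proof.* By linear programming duality, there are numbers $y_S\ge0$, for $|S|\ge2$, such that

$$\sum_S(|S|-1)\,y_S=\lambda\qquad\text{and}\qquad\sum_Sy_S\min(|e_\alpha\cap S|,|S|-1)\le1\ \text{ for all }\alpha.$$

Put $n_S=\lfloor y_Sn\rfloor$. For each $S$, choose vectors $g_{S,i}\in\mathbb F_2^{n_S}$, for $i\in S$, subject to $\sum_{i\in S}g_{S,i}=0$. Let $W$ consist of all tuples $t$ with $t_i=(g_{S,i})_{S\ni i}$ that arise in this way.

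Two different choices for the same $S$ differ in at least two positions, so $W$ is separated. The set $S$ contributes $(|S|-1)n_S$ to $\dim W$. It contributes $\min(|e_\alpha\cap S|,|S|-1)\,n_S$ to the dimension of the projection on $e_\alpha$. Summing over $S$ proves the first claim.

For the second claim, as in [2], take $y\in\mathbb R^q_{\ge0}$ with $y([q])=\rho$ and $y(e_\alpha)\le1$ for all $\alpha$. Then let $W=\prod_i\mathbb F_2^{\lfloor y_in\rfloor}$. ∎

A *partite instance* consists of a database $D$ of size at most $N$, a candidate set $C$, and a set $W\subseteq C_1\times\dots\times C_q$. Here $C$ is the disjoint union of $C_1,\dots,C_q$ and of $k-q$ *spare* candidates that do not occur in $D$. We require the following.

- **(P1)** Every member of $W$ is a conflict tuple.
- **(P2)** Every conflict set consists of one candidate from each $C_i$.
- **(P3)** Each $C_i$ is a vector space over $\mathbb F_2$ with at most $N$ elements, and $W$ is a linear subspace of their product.

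For $t\in W$, let $B_t$ be the illegal committee formed by $t_1,\dots,t_q$ and the spare candidates.

**Lemma A.4.** *In a partite instance, every clique row is violated by at most one committee $B_t$. If $W$ is separated, the same holds for every valid row.*

*Proof.* By (P2), a clique row has $r=q$ and $U\subseteq C_1\cup\dots\cup C_q$. If $|U|>q$, then two members of $U$ lie in the same $C_i$, and a $q$-subset that contains both is not a conflict set. So $|U|=q$, and $B_t$ violates the row only if $U=\{t_1,\dots,t_q\}$.

For the second claim, we show that the $B_t$ form a hiding set in the sense of [8]. Let $t,t'\in W$ differ in distinct positions $i$ and $j$. Define

$$B=(B_t\setminus\{t_i\})\cup\{t'_j\},\qquad B'=(B_{t'}\setminus\{t'_j\})\cup\{t_i\}.$$

Both sets have $k$ members. They are legal by (P2), because $B$ misses $C_i$ and $B'$ misses $C_j$. Their indicator vectors have the same sum as those of $B_t$ and $B_{t'}$. A row violated by both $B_t$ and $B_{t'}$ would therefore be violated by $B$ or by $B'$, and so would not be valid. ∎

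**Lemma A.5.** *Let $\delta$ be rigid. For all large $N$, there is a partite instance with $W$ separated and $|W|=\Omega(N^\lambda)$. There is also a partite instance with $|W|=\Omega(N^\rho)$.*

*Proof.* Let $m$ be the number of atoms of $\varphi$. Let $W_0$ be either space from Lemma A.3, for $n=\log(N/m)$. For a variable $v$, put $I(v)=\{i:c_i\in\mathrm{cl}(v)\}$. Each $t\in W_0$ defines an assignment

$$\mu_t(v)=\big(v,\ t|_{I(v)}\big),$$

and we call the first component of this value its *tag*. Let $D$ consist of the images of all atoms of $\varphi$ under all $\mu_t$. The image of $\alpha$ depends only on $t|_{e_\alpha}$, so every relation has at most $m2^n=N$ tuples.

We check the keys. Suppose that two tuples of a relation agree on a key attribute, where they carry the tag $v$. By condition 2 of rigidity, they are images of the same atom. Every variable $v'$ of that atom has $I(v')\subseteq I(v)$. So the two tuples are equal.

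Let $C_i=\{\mu_t(c_i):t\in W_0\}$, and let $W=\{(\mu_t(c_1),\dots,\mu_t(c_q)):t\in W_0\}$. Apart from its tag, $C_i$ is the projection of $W_0$ on $I(c_i)$, which is a subset of some $e_\alpha$. This gives (P3). Since $i\in I(c_i)$, we have $|W|=|W_0|$, and $W$ is separated if $W_0$ is. Distinct variables receive distinct tags, so each $\mu_t$ satisfies the comparisons. This gives (P1).

Finally, take any violation and replace each of its values by its tag. The result is an endomorphism of $\varphi$ that maps $\{c_1,\dots,c_q\}$ into itself. By condition 3 it permutes this set, which gives (P2). ∎

*Proof of Theorem 4.1.* The tuple to which a violation maps $\alpha$ determines the entries of its conflict tuple in $e_\alpha$. So the set of conflict tuples has at most $N$ projections on each $e_\alpha$. By Lemma A.2, the general encoding of Section 5.2 has at most $qN^\lambda$ rows.

By the fractional edge cover bound [2], any set of $q$-tuples with at most $N$ projections on each $e_\alpha$ has at most $N^\rho$ members. Using one clique row for each conflict set gives $\mathrm{cliq}_\delta(N)\le N^\rho$. An encoding must exclude every $B_t$, so both lower bounds follow from Lemmas A.4 and A.5.

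Every fractional edge cover satisfies (1), because $\min(|e\cap S|,|S|-1)\ge\frac{|S|-1}{|S|}|e\cap S|$. Hence $\lambda\le\rho$. Conversely, (5) shows that an optimal solution of (1) has $b(P)\le1$. For each $i\in P$, add weight $b_i$ to an atom that contains $c_i$. The result is a fractional edge cover, so $\rho\le\lambda+1$. ∎

*Proof of Corollary 4.2.* An inclusion-maximal separated subset of the output is a radius-one cover. By Lemma A.2, it has at most $N^\lambda$ members.

For the lower bound, take the separated space $W$ of Lemma A.3 with $n=\log N$, and let the relations be its projections. Their join contains $W$. For any tuple $t$ and position $i$, at most one member of $W$ agrees with $t$ outside $i$. So every cover has at least $|W|/q=\Omega(N^\lambda)$ members. ∎

## B Proof of Theorem 4.3

Fix a quota DC and $s\in\{q-1,q\}$. We prove the upper and lower bounds in two lemmas.

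**Lemma B.1.** *Over a database of size at most $N$, every set $M$ of pairwise $s$-far violations has $|M|\le N^{\tau_s}$.*

*Proof.* Assume that $M\neq\emptyset$. Choose a member of $M$ uniformly at random, and let $H$ denote the entropy of its values on the indicated variables. The values on $X$ determine the member, and so do the values on $c_1,\dots,c_s$. Thus

$$H(X)=H(c_1,\dots,c_s)=\log|M|.$$

For every atom $\alpha$ of $\theta$, we have $H(X_\alpha)\le\log N$. If $\alpha$ contains $c$, then its copy for $c_i$ gives $H(c_i,X_\alpha)\le\log N$. For such an atom,

$$\log|M|\le H(X_\alpha)+\sum_{i=1}^sH(c_i\mid X_\alpha)\le s\log N-(s-1)H(X_\alpha).$$

Order $X$ arbitrarily. Let $a_x$ be the entropy of $x$ conditioned on all earlier variables, divided by $\log N$. By the chain rule, $a(X)=\log|M|/\log N$. Since conditioning does not increase entropy, $a(X_\alpha)\le H(X_\alpha)/\log N$. Hence $a$ satisfies (2), and $\log|M|\le\tau_s\log N$. ∎

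**Lemma B.2.** *For all large $N$, there is a partite instance with $|W|=\Omega(N^{\tau_s})$, in which $W$ is separated if $s=q-1$.*

*Proof.* Let $a$ be optimal for (2). Put $n=\log(N/q)$ and $n_x=\lfloor a_xn/s\rfloor$. A *seed* $g$ consists of a tuple $g_x=(g_{x,1},\dots,g_{x,q})\in(\mathbb F_2^{n_x})^q$ for each $x\in X$. If $s=q-1$, we require that $\sum_ig_{x,i}=0$. In both cases, $g_x$ ranges over a space of dimension $sn_x$. Define

$$\begin{aligned}\mu_g(v)&=\big(v,\ (g_x)_{x\in\mathrm{cl}(v)\cap X}\big)&&\text{for }v\text{ in }\vec y,\\ \mu_g(c_i)&=\big(i,\ (g_{x,i})_{x\in X},\ (g_x)_{x\in\mathrm{cl}(c)\cap X}\big)&&\text{for }i\in[q].\end{aligned}$$

Again, the first component is the tag. Let $D$ consist of the images under $\mu_g$ of the atoms of $\theta(c_i,\vec y)$, for all $g$ and $i$.

*Size.* Each relation occurs in at most one atom $\alpha$ of $\theta$. If $\alpha$ does not contain $c$, its image is determined by $(g_x)_{x\in X_\alpha}$. This takes $s\sum_{x\in X_\alpha}n_x\le n$ bits. If $\alpha$ contains $c$, its image is determined by $i$, by $(g_x)_{x\in X_\alpha}$, and by $(g_{x,i})_{x\in X\setminus X_\alpha}$. By (2), the last two take

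$$\sum_{x\in X}n_x+(s-1)\sum_{x\in X_\alpha}n_x\le n$$

bits. So every relation has at most $q2^n=N$ tuples.

*Keys.* Let $v$ occupy a key position of $\alpha$. Every other variable $v'$ of $\alpha$ has $\mathrm{cl}(v')\subseteq\mathrm{cl}(v)$. Moreover, $v'\ne c$ by our assumption on quota DCs. So the value in that position determines the tuple.

*Properties (P1) and (P3).* Let $C_i$ be the set of all values $\mu_g(c_i)$, and let $W$ be the set of all tuples $(\mu_g(c_1),\dots,\mu_g(c_q))$. Each $\mu_g$ is a violation, which gives (P1). Apart from their tags, these values depend linearly on $g$. All members of $C_i$ occur in one column of $D$, so $|C_i|\le N$. This gives (P3).

A member of $W$ determines its seed, so $\dim W=s\sum_xn_x\ge\tau_sn-s|X|$. If $s=q-1$, two different values of $g_x$ differ in at least two positions, so $W$ is separated.

*Property (P2).* Let $\mu$ be a violation, and suppose that $\mu(c_j)$ has tag $i$. For $x\in X$, take an atom of $\theta$ that contains both $c$ and $x$. Since $\theta$ is self-join-free, every tuple of its relation is an image of that atom. In such a tuple, the value of $x$ includes $g_x$. Together with $i$, this determines all components of the candidate that are indexed by $x$.

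This holds for every $x\in X$, so $\mu(c_j)$ is determined by its tag and by $\mu(\vec y)$. The $q$ candidates of $\mu$ are distinct, and therefore have distinct tags. ∎

*Proof of Theorem 4.3.* By Lemma B.1, the quota encoding of Section 5.2 has at most $(q+1)N^{\tau_{q-1}}$ rows when $s=q-1$. When $s=q$, it has at most $N^{\tau_q}$ rows, all of which are clique rows. Lemmas A.4 and B.2 give the matching lower bounds. ∎

## C Proof of Theorem 4.4

By Lemma A.5 or Lemma B.2, there is a partite instance with $W$ separated and $|W|=\Omega(N^\sigma)$. It has at most $qN+k$ candidates. We have $\sigma\ge1$: in (1), take any $S$ of size two, and in (2), take a unit vector. So $|W|\ge2$ for large $N$, and the proof of Lemma A.4 exhibits a legal committee. It remains to choose the ballots.

**Lemma C.1.** *For fixed $k$, every partite instance has a profile of $O(\log N)$ voters for which the $k$-subsets of maximum score, under both PAV and CC, are exactly the sets $B_t$ with $t\in W$.*

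*Proof.* Put the spare candidates into singleton sets $C_{q+1},\dots,C_k$. Call a committee a *transversal* if it has one member in each of $C_1,\dots,C_k$. Transversals correspond to tuples $t\in C_1\times\dots\times C_q$.

By (P3), $W$ is the common kernel of at most $q\log N$ linear forms $\chi(t)=\sum_{i\in[q]}\chi_i(t_i)$ over $\mathbb F_2$. For each such form, and each $\beta\in\mathbb F_2^q$ of odd weight, create a voter with the ballot

$$\bigcup_{i\in[q]}\{c\in C_i:\chi_i(c)\ne\beta_i\}.$$

This voter gives a transversal $t$ the score $w(\ell)$, where $\ell$ is the Hamming distance between $\beta$ and $(\chi_i(t_i))_{i\in[q]}$. So the voters of $\chi$ together give $\sum_{\ell\text{ odd}}\binom q\ell w(\ell)$ if $\chi(t)=0$, and $\sum_{\ell\text{ even}}\binom q\ell w(\ell)$ otherwise. The difference is

$$\Delta=\sum_{\ell=0}^q(-1)^{\ell-1}\binom q\ell w(\ell).$$

For CC, $\Delta=1$. For PAV, the identity $w(\ell)=\int_0^1\frac{1-x^\ell}{1-x}\,dx$ gives $\Delta=\int_0^1(1-x)^{q-1}\,dx=1/q$. In both cases $\Delta>0$. Hence the best transversals for these voters are exactly the $B_t$ with $t\in W$.

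Let $p\le2^{q-1}q\log N$ be the number of voters so far. They give every committee a total score between $0$ and $kp$. For each $i\in[k]$, add $2kp+1$ voters with the ballot $C_i$.

The new voters give every transversal the score $(2kp+1)k$. Any other committee has at least two members in some $C_i$. Both rules satisfy $w(x)\le x$ for all $x$, and $w(x)\le x-\frac12$ for $x\ge2$. Such a committee therefore loses at least $(2kp+1)/2>kp$ on the new voters, and scores less than every transversal. The total number of voters is $p+k(2kp+1)=O(\log N)$. ∎

Under this profile, every $B_t$ scores more than every legal committee. A sufficient set of rows must therefore exclude all of them. By Lemma A.4, each valid row excludes at most one, so the set has at least $|W|=\Omega(N^\sigma)$ rows. This proves Theorem 4.4. ∎
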